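# The Jacobian Consistency of Smoothed Solution Maps for Second-Order Cone and General Conic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacobian consistency has been established for many smoothed residuals of conic complementarity problems. We ask whether it passes to the smoothed solution, viewed as a function of the right-hand side, when the right-hand side and the smoothing parameter converge jointly. We allow every problem-independent smoothing that yields unique, continuously differentiable and convergent solutions. We prove that a proper cone has a smoothing that is consistent for all smooth strongly monotone problems if and only if the cone is simplicial. For smooth strongly convex minimization over a product of second-order cones, a consistent smoothing exists if and only if every block has dimension at most three, and the smoothed Fischer-Burmeister function is then one. For the smoothed generalized Fischer-Burmeister function we give explicit counterexamples with a fixed right-hand side. Finally, gradients of scalar functions of the solution are consistent for strongly monotone problems on every symmetric cone when the central path is used. This weaker property fails for the generalized function with any $p\ne2$ once a second-order cone block has dimension three or more.

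**Key words:** *second-order cone complementarity problem, smoothing function, solution map, Jacobian consistency, generalized Fischer-Burmeister function*

**Mathematics Subject Classification:** *90C33, 90C31, 49J52*

## 1 Introduction

Let $K\subset R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. Given $q\in R^n$, the conic complementarity problem asks for $(x,y)$ such that
$$x\in K,\quad y\in K^*,\quad x^Ty=0,\quad y=F(x)-q. \tag{1.1}$$
Throughout, $F:R^n\to R^n$ is continuously differentiable and strongly monotone. Hence (1.1) has a unique solution $x=S(q)$, and the *solution map* $S$ is Lipschitz continuous. We call (1.1) a *strongly convex problem* if $F$ is the gradient of a function $f$. Then $S(q)$ minimizes $f(x)-q^Tx$ over $K$. The second-order cone complementarity problem (SOCCP) is the case
$$K=K^{n_1}\times\cdots\times K^{n_m},\qquad K^{k}=\{(x_1;x_2)\in R\times R^{k-1}:x_1\ge\|x_2\|\}. \tag{1.2}$$

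Smoothing methods replace the first three conditions in (1.1) by an equation $\phi_t(x,y)=0$ with a parameter $t>0$. Chen, Qi and Sun [7] introduced Jacobian consistency, which asks that the Jacobian of a smoothing approach the Clarke Jacobian of its limit. For the SOCCP it was proved by Hayashi, Yamashita and Fukushima [12] for the smoothed natural residual, and by Ogasawara and Narushima [15] for the smoothed Fischer-Burmeister (FB) function. Building on [4, 16], Chi, Wan and Zhu [8] treated the smoothed generalized FB function
$$\phi_{p,t}(x,y)=\sqrt[p]{|x|^p+|y|^p+t^pe}-x-y \tag{1.3}$$
for $1<p<4$, and bounded the distance between the two Jacobians.

These results concern the residual. What a smoothing method returns is the solution $S_t(q)$ of $\phi_t(x,F(x)-q)=0$. Such smoothed problems are used in programs with equilibrium constraints [6, 10, 22], and their solutions are differentiated in contact models [13]. One then needs to know whether $\nabla S_t$ approaches the Clarke Jacobian $\partial S$.

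For linear inequalities there are positive results. Chen and Fukushima [6] studied the smoothed solution map of a P-matrix problem, and Pfrommer et al. [17] wrote the Jacobian of a barrier solution as a convex combination of active-set Jacobians. For curved cones, derivatives are available under strict complementarity [23]. For definable families, limits of gradients form a conservative field [19], which identifies them almost everywhere but not at the kinks. The question also cannot be settled by a chain rule, since implicit differentiation with Clarke Jacobians may leave the Clarke Jacobian of the solution [3].

We study this question with $q$ and $t$ converging jointly (Definition 2.2), for all smoothings that define $S_t$ properly (Definition 2.1). The main contributions are the following.

(i) A proper cone has a smoothing whose solution maps are Jacobian consistent for all strongly monotone problems if and only if it is simplicial, that is, linearly isomorphic to $R^n_+$ (Theorem 6.3).

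(ii) For strongly convex problems over (1.2), such a smoothing exists if and only if $n_i\le3$ for all $i$. In that case $\phi_{2,t}$ is one. A general proper cone can have one only if it is isomorphic to a product of real positive semidefinite cones (Theorems 4.3 and 6.3).

(iii) On every symmetric cone, the central path gives consistent gradients of smooth scalar functions of the solution (Theorem 4.4). For (1.3) with $p\ne2$ and some $n_i\ge3$, stationary points of a smoothed bilevel problem can instead converge to a point that is not Clarke stationary (Theorem 6.4).

For (1.3), Jacobian consistency can fail even with $q$ fixed, which is the sense used in [7, 8]. Theorem 5.3 gives a problem in $R^3$ with $\mathrm{dist}(\nabla S_t(0),\partial S(0))\ge1/80$ for all $p>1$ and $t>0$. We do not decide the strongly convex case for real semidefinite cones of order three or more.

Section 2 collects preliminaries. Section 3 derives formulas for the Jacobians of solution maps, and Section 4 proves the consistency results. Section 5 gives lower bounds on the distance between $\nabla S_t$ and $\partial S$. Section 6 treats arbitrary smoothings, and Section 7 concludes.

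We write $\nabla G$ for the Jacobian matrix, $\Pi$ for the projection onto $K$, and $\|\cdot\|$ for the Euclidean and induced norms. A positive definite matrix need not be symmetric. The symbol $\oplus$ denotes an orthogonal direct sum.

## 2 Preliminaries

We first recall some facts from [11]. A proper cone is *homogeneous* if its automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. The symmetric cones are the cones of squares of Euclidean Jordan algebras. On such an algebra we use coordinates in which $x^Ty$ is an associative inner product, so that $K^*=K$.

Let $e$ be the unit, $L(w)v=w\circ v$ and $Q(w)=2L(w)^2-L(w^2)$. For $w\in\mathrm{int}K$, the matrix $A=Q(w^{1/2})$ is a symmetric positive definite automorphism of $K$, and
$$A^2=Q(w),\qquad Ae=w,\qquad Q(Av)=AQ(v)A. \tag{2.1}$$
The Jacobian of $x\mapsto x^{-1}$ is $-Q(x^{-1})$.

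Let $z=\sum_i\lambda_iu_i$ be a spectral factorization, with Peirce projections $C_{ij}$. A continuously differentiable scalar function $\varphi$ defines the continuously differentiable *Löwner operator* $z\mapsto\sum_i\varphi(\lambda_i)u_i$. Its Jacobian is
$$\sum_{i\le j}\varphi[\lambda_i,\lambda_j]\,C_{ij}, \tag{2.2}$$
where the brackets denote divided differences. The projection $\Pi$ is the Löwner operator of $\max\{\lambda,0\}$. It is differentiable exactly at the invertible elements, and (2.2) holds there [20].

For $K^n$ with $n\ge3$, let $J=\mathrm{diag}(1,-1,\dots,-1)$. Then $Q(w)=2ww^T-(w^TJw)J$. For a unit vector $\omega\in R^{n-1}$ put $r=(1;\omega)$ and $\bar r=(1;-\omega)$. Let $V(\omega,\sigma)$ be the symmetric matrix with eigenvalue $1$ on $r$, $0$ on $\bar r$, and $\sigma$ on $\{r,\bar r\}^\perp$.

For a locally Lipschitz map $G$, the set $\partial_BG(z)$ consists of the limits of Jacobians at points of differentiability tending to $z$, and $\partial G(z)=\mathrm{conv}\,\partial_BG(z)$ [9]. For any closed convex cone the elements of $\partial\Pi(z)$ are symmetric, because $\Pi$ is the gradient of a convex function. For $K^n$, (2.2) gives
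$$\partial_B\Pi(0)=\{O,I\}\cup\{V(\omega,\sigma):\|\omega\|=1,\ 0\le\sigma\le1\}. \tag{2.3}$$

**Definition 2.1.** A family of maps $\phi_t:R^n\times R^n\to R^n$, $t>0$, is an *admissible smoothing* for $K$ if the following hold whenever $F(x)=Mx$ with $M$ symmetric positive definite:

- (i) the equation $\phi_t(x,F(x)-q)=0$ has exactly one solution $S_t(q)$ for every $q$;
- (ii) $S_t$ is continuously differentiable, and $S_t(q)\to S(q)$ for every $q$ as $t\downarrow0$.

No spectral form, symmetry or homogeneity is assumed. Theorem 3.1 shows that (i) and (ii) then hold for every strongly monotone $F$.

**Definition 2.2.** Let $\Lambda(q)$ be the set of all limits of $\nabla S_{t_k}(q_k)$ with $q_k\to q$ and $t_k\downarrow0$. We call $S_t$

- (i) *Jacobian consistent* if $\Lambda(q)\subset\partial S(q)$ for all $q$;
- (ii) *gradient consistent* if $\Lambda(q)^Tc\subset\partial S(q)^Tc$ for all $q,c\in R^n$.

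Joint limits are the usual setting for convergence of stationary points [5]. Since the Jacobians are uniformly bounded, (i) implies the pointwise property $\mathrm{dist}(\nabla S_t(q),\partial S(q))\to0$ of [7].

By [9, Theorem 2.6.6], (ii) says that for every continuously differentiable $\theta$, limits of gradients of $\theta(q,S_t(q))$ are Clarke subgradients of $\theta(q,S(q))$. By separation, (ii) is equivalent to
$$c^TGb\ge\min\{c^TG'b:G'\in\partial S(q)\}\quad\text{for all }q,b,c\text{ and }G\in\Lambda(q). \tag{2.4}$$

These notions are invariant under linear isomorphisms. Indeed, $\phi_t(A^{-1}x,A^Ty)$ is a smoothing for $AK$. Its solution map for $\tilde F$ is $q\mapsto AS_t(A^Tq)$, where $S_t$ belongs to $F(x)=A^T\tilde F(Ax)$.

## 3 Smoothed Solution Maps

In this section, we reduce consistency to a question about matrices. Let
$$\mathcal V=\{V:\|2V-I\|\le1\},\qquad T_V=\{(Vd,Vd-d):d\in R^n\}.$$
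Then $V\in\mathcal V$ if and only if $h^Tk\le0$ for all $(h,k)\in T_V$. For positive definite $M$ and $V\in\mathcal V$, define
$$R_M(V)=V(I-V+MV)^{-1}.$$
The inverse exists, because $(h,Mh)\in T_V$ forces $h=0$. By definition,
$$h=R_M(V)b\iff(h,Mh-b)\in T_V. \tag{3.1}$$
In particular, $\|R_M(V)\|\le1/\mu$ if $h^TMh\ge\mu\|h\|^2$ for all $h$.

If $V=(I+H)^{-1}$, then $R_M(V)=(M+H)^{-1}$. This gives the following identities on the interior of $\mathcal V$, and by continuity on all of $\mathcal V$:
$$R_M(V)^T=R_{M^T}(V^T),\qquad R_{M^{-1}}(I-V)=M-MR_M(V)M, \tag{3.2}$$
$$R_M(V)-R_{M'}(V)=R_M(V)(M'-M)R_{M'}(V). \tag{3.3}$$

**Theorem 3.1.** *(i) A family $\phi_t$ is admissible if and only if its zero sets have the form*
$$\{(P_t(z),P_t(z)-z):z\in R^n\}, \tag{3.4}$$
*where $P_t$ is continuously differentiable, $\nabla P_t\in\mathcal V$, and $P_t\to\Pi$ pointwise. In that case, for every strongly monotone $F$, the map $S_t$ is well defined and continuously differentiable, and it converges to $S$ locally uniformly.*

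*(ii) Let $\mathcal L(z)$ be the set of limits of $\nabla P_{t_k}(z_k)$ with $z_k\to z$ and $t_k\downarrow0$. For $x=S(q)$, $z=x-F(x)+q$ and $M=\nabla F(x)$,*
$$\Lambda(q)=R_M(\mathcal L(z)),\qquad\partial S(q)=\mathrm{conv}\,R_M(\partial_B\Pi(z)). \tag{3.5}$$

*Proof.* Suppose that $\phi_t$ is admissible, and let $P_t$ be the smoothed solution map for $F(x)=x$. Then the zero set is (3.4), and $P_t\to\Pi$.

If two zeros had a difference $(h,k)$ with $h^Tk>0$, the symmetric positive definite matrix
$$M=\frac{kk^T}{h^Tk}+I-\frac{hh^T}{\|h\|^2}$$
would satisfy $Mh=k$. Both zeros would then solve the same smoothed problem, a contradiction. Hence $h^Tk\le0$ for all such differences, and $\nabla P_t\in\mathcal V$.

Conversely, assume (3.4) with the stated properties, and put $P_0=\Pi$ and $S_0=S$. By Moreau's decomposition, (3.4) with $t=0$ is the set of complementary pairs. For $t\ge0$ the map $2P_t-I$ is nonexpansive, so $B_t=P_t^{-1}-I$ is maximal monotone. Thus $S_t=(F+B_t)^{-1}$ is single-valued, everywhere defined and Lipschitz, with a constant independent of $t$ [18, Chapter 12]. Put
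$$N_t(z)=F(P_t(z))+z-P_t(z).$$
Then
$$S_t(N_t(z))=P_t(z),\qquad N_t^{-1}(q)=S_t(q)-F(S_t(q))+q.$$
These identities and the uniform Lipschitz bounds show that $P_t$, $N_t$, $S_t$ and $N_t^{-1}$ converge locally uniformly as $t\downarrow0$.

A locally bi-Lipschitz homeomorphism is differentiable at a point exactly when its inverse is differentiable at the image. Hence, for $t\ge0$, $P_t$ is differentiable at $z$ if and only if $S_t$ is differentiable at $N_t(z)$. In that case the chain rule gives
$$\nabla S_t(N_t(z))=R_M(\nabla P_t(z)),\qquad M=\nabla F(P_t(z)). \tag{3.6}$$
The remaining claims follow because $\mathcal V$ is compact and $R_M(V)$ is continuous in $(M,V)$. $\square$

For $F(x)=Mx$ the map $S$ is positively homogeneous. Hence $\partial S(q)\subset\partial S(0)=:\mathcal D(M)$ for all $q$. For $\varepsilon>0$ and any automorphism $A$ of $K$, a change of variables gives
$$\mathcal D(\varepsilon M)=\varepsilon^{-1}\mathcal D(M),\qquad\mathcal D(A^TMA)=A^{-1}\mathcal D(M)A^{-T}. \tag{3.7}$$

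On a symmetric cone, the *central smoothing* is $\phi_t(x,y)=x-P_t(x-y)$, where
$$P_t(z)=\tfrac12\big(z+\sqrt{z^2+2t^2e}\big).$$
This is the Chen-Harker-Kanzow-Smale function. Its zeros are the pairs with $x\in\mathrm{int}K$ and $y=\frac{t^2}2x^{-1}$, so $S_t(q)$ traces the central path. Differentiating this relation gives
$$\nabla P_t(z)=(I+Q(w))^{-1},\qquad w=tP_t(z)^{-1}/\sqrt2. \tag{3.8}$$
It is therefore admissible.

We next describe the zeros of (1.3) for $p>1$. The equation $(\alpha+\beta)^p-\alpha^p-\beta^p=1$ defines a smooth decreasing involution $\beta=g(\alpha)$ of $(0,\infty)$. Its fixed point is $\alpha_0=(2^p-2)^{-1/p}$, and
$$-g'(\alpha)=\frac{(\alpha+\beta)^{p-1}-\alpha^{p-1}}{(\alpha+\beta)^{p-1}-\beta^{p-1}}.$$
Consequently,
$$g'(\alpha_0)=-1,\qquad g(\alpha)\sim\frac{\alpha^{1-p}}p,\qquad-g'(\alpha)\sim\frac{p-1}p\,\alpha^{-p}\quad(\alpha\to\infty). \tag{3.9}$$
Define $\varphi$ on $R$ by $\varphi(\alpha-g(\alpha))=\alpha$. Then $0<\varphi'<1$ and $\varphi'(0)=\frac12$. The derivative tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and $\varphi(\lambda)-\max\{\lambda,0\}$ is bounded.

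**Lemma 3.2.** *On the cone (1.2), $\phi_{p,t}$ is admissible for every $p>1$, and $P_t$ is the Löwner operator of $\lambda\mapsto t\varphi(\lambda/t)$. For $p=2$ it has the same zeros as the central smoothing.*

*Proof.* Consider one block. Let $\phi_{p,t}(x,y)=0$ and $v=x+y$, so that $v\in K$ and $v^p=|x|^p+|y|^p+t^pe$.

The vector part of $|x|^p$ is $a(x)x_2$, where $a(x)$ is the mean of the derivative of $|\cdot|^p$ between the spectral values of $x$. Since $v^p-|x|^p\in\mathrm{int}K$, the ordered spectral values of $v$ exceed those of $|x|$. Hence $|a(x)|\le a(|x|)<a(v)$, and likewise for $y$. Comparing vector parts gives
$$(a(v)-a(x))x_2+(a(v)-a(y))y_2=0.$$
Thus $x_2$ and $y_2$ are linearly dependent, and $x,y$ have a common Jordan frame.

In a common frame the equation is scalar. It says that each pair of spectral values is positive and has the form $(t\alpha,tg(\alpha))$. So the zero set is (3.4) with the stated $P_t$. Admissibility follows from (2.2) and Theorem 3.1. For $p=2$ we have $g(\alpha)=1/(2\alpha)$. $\square$

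The next two lemmas allow us to work on one degenerate block at a time.

**Lemma 3.3.** *Let $R^n=E_1\oplus E_2$, let $M$ be positive definite, and let $\Omega\in\mathcal V$ act on $E_1$. Put $R_1=R_{M_{11}}(\Omega)$ and $\hat M=M_{22}-M_{21}R_1M_{12}$. Then $\hat M$ is positive definite, and it is symmetric if $M$ and $\Omega$ are. For every $W\in\mathcal V$ acting on $E_2$,*
$$R_M(\Omega\oplus W)=\begin{bmatrix}R_1&O\\O&O\end{bmatrix}+\begin{bmatrix}-R_1M_{12}\\I\end{bmatrix}R_{\hat M}(W)\begin{bmatrix}-M_{21}R_1&I\end{bmatrix}. \tag{3.10}$$

*Proof.* Given $h_2\ne0$, set $h_1=-R_1M_{12}h_2$ and $k_1=M_{11}h_1+M_{12}h_2$. By (3.1), $(h_1,k_1)\in T_\Omega$. Hence
$$h_2^T\hat Mh_2=h^TMh-h_1^Tk_1>0.$$
Symmetry follows from (3.2).

For $V=\Omega\oplus W$, the first block of (3.1) reads $h_1=R_1(b_1-M_{12}h_2)$. The second block then reads $h_2=R_{\hat M}(W)(b_2-M_{21}R_1b_1)$. This is (3.10). $\square$

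**Lemma 3.4.** *Let $K$ be symmetric and $z\in R^n$. Let $e_0$ be the spectral idempotent of $z$ for the value $0$. Consider the subalgebra $E_0=\{v:e_0\circ v=v\}$, with cone $K_0$, projection $\Pi_0$ and quadratic representation $Q_0$. There is a symmetric $\Omega\in\mathcal V$ on $E_0^\perp$, equal to $O$ if $z\in-K$, such that:*

*(i) $\partial_B\Pi(z)=\{\Omega\oplus W:W\in\partial_B\Pi_0(0)\}$;*

*(ii) for the central smoothing, every element of $\mathcal L(z)$ is a limit of matrices $\Omega\oplus(I+Q_0(w))^{-1}$ with $w\in\mathrm{int}K_0$.*

*Proof.* For the central smoothing, the coefficient of $C_{ij}$ in (2.2) is
$$\frac12\Big(1+\frac{\lambda_i+\lambda_j}{\sqrt{\lambda_i^2+2t^2}+\sqrt{\lambda_j^2+2t^2}}\Big).$$
With $t=0$ this also describes $\nabla\Pi$ at invertible points.

Let $(z_k,t_k)\to(z,0)$. Along a subsequence, the Jordan frames of $z_k$ converge to a frame $\{u_i\}$ of $z$. If $(\lambda_i(z),\lambda_j(z))\ne(0,0)$, the coefficient has a limit that depends only on these two numbers. These terms define $\Omega$, which therefore depends only on $z$ and vanishes if $z\in-K$.

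The sum of the remaining terms has the same limit as the corresponding Jacobian in $E_0$, taken with parameter $t_k$ at the point $\sum_{\lambda_i(z)=0}\lambda_i(z_k)u_i$. With (3.8), this proves (ii) and one inclusion in (i). The points $z+d$, with $d$ small and invertible in $E_0$, give the other inclusion. $\square$

## 4 Jacobian Consistency

In this section, we prove the positive results. The main step concerns $K^3$.

Let $\mathcal E$ be the family of all boundary lines $Rr$ and tangent planes $\bar r^\perp$ of $K^3$. It is preserved by automorphisms of $K^3$ and by orthogonal complementation. Let $M$ be symmetric positive definite. For $E\in\mathcal E$ with basis matrix $Z$, put
$$G_M(E)=Z(Z^TMZ)^{-1}Z^T.$$
By (3.1), $G_M(E)=R_M(V)$, where $V$ is the orthogonal projection onto $E$. This projection is $V(\omega,0)$ or $V(\omega,1)$, so $G_M(E)\in\mathcal D(M)$. Moreover, using (3.2),
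$$\mathrm{tr}(MG_M(E))=\dim E,\qquad G_{M^{-1}}(E^\perp)=M-MG_M(E)M. \tag{4.1}$$

**Lemma 4.1.** *If a symmetric matrix $X$ satisfies $\mathrm{tr}(XG_M(E))\ge0$ for all $E\in\mathcal E$, then $\mathrm{tr}X\ge0$.*

*Proof.* Consider the quadratic form $\psi(w)=\mathrm{tr}(XQ(w))$, and suppose that $\psi(e)=\mathrm{tr}X<0$. On the boundary of $K^3$ we have $Q(w)=2ww^T$, so $\psi\ge0$ there.

Hence $\psi$ attains a negative minimum over the disc $\{w\in K^3:w_1=1\}$ at some $w\in\mathrm{int}K^3$. The gradient at $w$ is a multiple of $e$, and by Euler's identity it equals $2\psi(w)e$. Let $A=Q(w^{1/2})$. By (2.1), $\psi(Av)=\mathrm{tr}(AXA\,Q(v))$. Differentiating at $v=e$ in a direction $r=(1;\omega)$ gives
$$\mathrm{tr}(AXA\,L(r))=\psi(w)\,e^TAr<0.$$
Since $G_{AMA}(E)=A^{-1}G_M(AE)A^{-1}$, the pair $(AXA,AMA)$ also satisfies the hypothesis. We may therefore assume that
$$\mathrm{tr}(XL(r))<0\quad\text{for all }r=(1;\omega),\ \|\omega\|=1. \tag{4.2}$$

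Choose $r$ on this circle to maximize $r^TMr$. Let $\tau=(0;\omega')$, where $\omega'$ is a unit vector orthogonal to $\omega$. At $r$ the circle has velocity $\tau$ and acceleration $(\bar r-r)/2$. The optimality conditions give
$$r^TM\tau=0,\qquad\tau^TM\tau\le\tfrac12(r^TMr-r^TM\bar r)\le r^TMr.$$
The last step uses the Cauchy-Schwarz inequality and $\bar r^TM\bar r\le r^TMr$.

The vectors $r,\tau$ thus form an $M$-orthogonal basis of $\bar r^\perp$. Therefore
$$L(r)=rr^T+\tau\tau^T=(\tau^TM\tau)\,G_M(\bar r^\perp)+(r^TMr-\tau^TM\tau)\,G_M(Rr).$$
Both coefficients are nonnegative, which contradicts (4.2). $\square$

The choice of $r$ is in the spirit of Banach's theorem on symmetric multilinear forms [1]. The next proof expands a determinant, as in the classical representation of weighted least squares solutions as convex combinations [2].

**Lemma 4.2.** *Let $K=K^3$, let $M$ be symmetric positive definite, and let $w\in\mathrm{int}K^3$. Then $(M+Q(w))^{-1}\in\mathcal D(M)$.*

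*Proof.* By (3.7) with $A=Q(w^{1/2})^{-1}$, we may assume $Q(w)=I$. All matrices involved are symmetric. By separation, it suffices to take an affine function
$$\ell(G)=\ell_0+\mathrm{tr}(UG),\qquad U=U^T,$$
that is nonnegative on $\mathcal D(M)$, and to prove $\ell((M+I)^{-1})\ge0$.

Since $O,M^{-1}\in\mathcal D(M)$, both $\ell_0$ and $\ell_1:=\ell(M^{-1})$ are nonnegative. Put
$$X=U+\ell_0M,\qquad Y=\ell_1M^{-1}-M^{-1}UM^{-1}.$$
For $E\in\mathcal E$, (4.1) gives
$$\mathrm{tr}(XG_M(E))=\ell(G_M(E))+(\dim E-1)\ell_0\ge0,$$
$$\mathrm{tr}(YG_{M^{-1}}(E^\perp))=\ell(G_M(E))+(\dim E^\perp-1)\ell_1\ge0.$$
Lemma 4.1, applied to $(X,M)$ and to $(Y,M^{-1})$, yields $\mathrm{tr}X\ge0$ and $\mathrm{tr}Y\ge0$.

For an invertible $3\times3$ matrix $B$,
$$\det(I+B)=1+\mathrm{tr}B+\det B\ \mathrm{tr}B^{-1}+\det B.$$
Substitute $B=M+sU$, multiply by $\exp(s\ell_0)$, and differentiate at $s=0$. We obtain
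$$\det(I+M)\,\ell((M+I)^{-1})=\ell_0+\mathrm{tr}X+\det M\,(\mathrm{tr}Y+\ell_1)\ge0.\qquad\square$$

**Theorem 4.3.** *Let $K$ be the cone (1.2), and use the smoothing $\phi_{p,t}$.*

*(i) If all $n_i\le2$, then $S_t$ is Jacobian consistent for every $p>1$ and every strongly monotone problem.*

*(ii) If all $n_i\le3$ and $p=2$, then $S_t$ is Jacobian consistent for every strongly convex problem.*

*Proof.* By (3.5), we must show that $R_M(V)\in\mathrm{conv}\,R_M(\partial_B\Pi(z))$ for every $V\in\mathcal L(z)$. We use the fact that for scalars $\hat M>0$ and $W\in[0,1]$, the number $R_{\hat M}(W)$ lies between $R_{\hat M}(0)$ and $R_{\hat M}(1)$.

(i) In suitable orthonormal coordinates, $K=R^n_+$ and $P_t$ acts componentwise. By Lemma 3.2, $V$ is diagonal. Its $i$-th entry is $1$ if $z_i>0$, is $0$ if $z_i<0$, and lies in $[0,1]$ if $z_i=0$.

Apply (3.10) with $E_2$ a coordinate axis on which $z_i=0$. It writes $R_M(V)$ as a convex combination of the two matrices obtained by changing that entry of $V$ to $0$ and to $1$. Repeating this for each such coordinate proves the claim.

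(ii) Here $M$ is symmetric. By Lemmas 3.2 and 3.4 and the closedness of $\partial S(q)$, we may assume that
$$V=\Omega\oplus(I+Q_0(w))^{-1}.$$
The cone $K_0$ is a product of rays and copies of $K^3$. Accordingly, $V=\Omega\oplus W_1\oplus\cdots\oplus W_k$.

Apply Lemma 3.3 with $E_2$ the space of $W_1$. The matrix $\hat M$ is symmetric positive definite. By Lemma 4.2 or the scalar fact, $R_M(V)$ is a convex combination of matrices $R_M(V')$. In each $V'$, the block $W_1$ is replaced by an element of the B-subdifferential at zero of the projection onto that factor.

Each $V'$ is again symmetric, so we can continue with $W_2,\dots,W_k$. By Lemma 3.4(i), all the final matrices belong to $\partial_B\Pi(z)$. $\square$

Gradient consistency needs no restriction on the dimension.

**Theorem 4.4.** *For the central smoothing on any symmetric cone, $S_t$ is gradient consistent for every strongly monotone problem.*

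*Proof.* We verify (2.4). By (3.5), Lemma 3.4 and (3.10), it suffices to prove, in every Euclidean Jordan algebra, that
$$c^T(M+Q(w))^{-1}b\ge\min\{c^TGb:G\in\mathcal D(M)\} \tag{4.3}$$
for all positive definite $M$, all $w\in\mathrm{int}K$ and all $b,c$.

Let $h=(M+Q(w))^{-1}b$, $A=Q(w^{1/2})$ and $v_\pm=\Pi(\pm Ah)$. The pairs
$$(x,y)=(A^{-1}v_+,Av_-),\qquad(x',y')=(A^{-1}v_-,Av_+)$$
are complementary. They satisfy $x-x'=h$ and $y-y'=-Q(w)h$.

With $F(x)=Mx$ and $q=Mx'-y'$, it follows that $h=S(q+b)-S(q)$. Lebourg's mean value theorem [9], applied to $c^TS$, now gives (4.3). $\square$

## 5 Estimation of the Distance Between $\nabla S_t$ and $\partial S$

In this section, we show that Lemma 4.2 fails if $M$ is not symmetric, and also if the dimension exceeds three.

Let $K=K^n$, $0<\sigma\le1$ and $\kappa=1/\sigma-1$. A pair $(h,k)$ lies in $T_{V(\omega,\sigma)}$ exactly when $h\in\bar r^\perp$ and $k-\kappa Jh\in R\bar r$. If $Z$ is a basis matrix of $\bar r^\perp$, then (3.1) gives
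$$G(\omega,\kappa):=R_M(V(\omega,\sigma))=Z\big(Z^T(M-\kappa J)Z\big)^{-1}Z^T. \tag{5.1}$$
By (2.3), $\mathcal D(M)$ is the closed convex hull of $O$, $M^{-1}$ and the matrices (5.1) with $\kappa\ge0$.

**Lemma 5.1.** *For $K=K^3$ and*
$$M=\begin{bmatrix}1&0&0\\0&1&-2\\0&2&1\end{bmatrix},$$
*we have $\mathrm{dist}((M+I)^{-1},\mathcal D(M))\ge1/80$.*

*Proof.* Define
$$\ell(G)=2G_{11}+G_{23}-G_{32}+18(G_{22}+G_{33}).$$
The matrices $M,J$ and the functional $\ell$ are invariant under rotations of the last two coordinates. So in evaluating $\ell$ on (5.1) we may take $\omega=(1;0)$ and $Z=[r,\ (0;0;1)]$. Then
$$\big(Z^T(M-\kappa J)Z\big)^{-1}=\begin{bmatrix}2&-2\\2&1+\kappa\end{bmatrix}^{-1}=\frac1{2\kappa+6}\begin{bmatrix}1+\kappa&2\\-2&2\end{bmatrix}.$$
Hence
$$\ell(G(\omega,\kappa))=\frac{2(1+\kappa)+4+18(3+\kappa)}{2\kappa+6}=10.$$
Also $\ell(O)=0$ and $\ell(M^{-1})=2+\frac45+\frac{36}5=10$. Thus $\ell\le10$ on $\mathcal D(M)$.

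On the other hand, $\ell((M+I)^{-1})=1+\frac12+9=\frac{21}2$. The claim follows from $|\ell(G)|\le40\|G\|$. $\square$

**Lemma 5.2.** *Let $K=K^n$ with $n\ge4$, and let $M=\frac1{200}\mathrm{diag}(1,7,1,5,1,\dots,1)$. Then $(M+I)^{-1}\notin\mathcal D(M)$.*

*Proof.* Put
$$M_0=200M=\mathrm{diag}(m_j),\qquad U=\mathrm{diag}(U_j)=\mathrm{diag}(16,-14,1,-4,0,\dots,0).$$
With $\varepsilon=1/200$,
$$\mathrm{tr}(U(M+I)^{-1})=\frac{17}{1+\varepsilon}-\frac{14}{1+7\varepsilon}-\frac4{1+5\varepsilon}\le-1+118\varepsilon<0.$$
By (3.7), it suffices to show that $\mathrm{tr}(UG)\ge0$ on $\mathcal D(M_0)$. This is clear for $G=O$ and $G=M_0^{-1}$. It remains to treat (5.1) for $M_0$.

Take $Z$ with orthonormal columns, and index the entries of $\omega$ by $2,\dots,n$. For a diagonal matrix $B$,
$$\det(Z^TBZ)=\tfrac12\bar r^T\mathrm{adj}(B)\bar r=\sum_{i=2}^n\omega_i^2\Delta_i(B),$$
where $\Delta_i(B)$ is the same determinant with $\omega$ equal to the $i$-th coordinate vector.

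Put $B=M_0-\kappa J+sU$. At $s=0$ each $\Delta_i(B)$ is positive, and the logarithmic derivative of the left side in $s$ is $\mathrm{tr}(UG(\omega,\kappa))$. This trace is therefore a convex combination of its values at the coordinate vectors. Those values are
$$\rho_i=\frac{U_1+U_i}{m_1+m_i}+\sum_{j\ne1,i}\frac{U_j}{m_j+\kappa}.$$
Direct calculation gives
$$\rho_2=\frac14+\frac1{1+\kappa}-\frac4{5+\kappa}=\frac{(\kappa-3)^2}{4(1+\kappa)(5+\kappa)}\ge0,$$
$$\rho_4=2-\frac{14}{7+\kappa}+\frac1{1+\kappa}>0.$$
For every other $i$ we have $\rho_i\ge8-2-\frac45>0$. $\square$

**Theorem 5.3.** *Use the smoothing $\phi_{p,t}$ and $F(x)=Mx$.*

*(i) For the cone and matrix of Lemma 5.1, $\mathrm{dist}(\nabla S_t(0),\partial S(0))\ge1/80$ for all $p>1$ and $t>0$.*

*(ii) For $K=K^4\times R^N_+$ with $N$ sufficiently large, there is a symmetric positive definite $M$ for which this distance is a positive constant, independent of $p>1$ and $t>0$.*

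*Proof.* By Lemma 3.2, $P_t(0)=t\alpha_0e$ and $\nabla P_t(0)=\frac12I$. If $Me=e$, then $N_t(0)=0$, and (3.6) gives $\nabla S_t(0)=(M+I)^{-1}$. Lemma 5.1 now proves (i).

For (ii), let $M_1$ be the matrix of Lemma 5.2 with $n=4$. Let $e_1$ be the unit of $K^4$, let $\mathbf 1\in R^N$ be the vector of ones, and let $\gamma=199/200$. Put
$$M=\begin{bmatrix}M_1&\frac\gamma Ne_1\mathbf 1^T\\\frac\gamma N\mathbf 1e_1^T&(1-\frac\gamma N)I\end{bmatrix}.$$
Then $Me=e$ and $\|M-M_1\oplus I\|=O(N^{-1/2})$. In particular, $M$ is uniformly positive definite for large $N$.

By (3.3), the leading $4\times4$ block of any element of $\mathcal D(M)$ is within $O(N^{-1/2})$ of $\mathcal D(M_1)$. Likewise, the leading block of $(M+I)^{-1}$ is within $O(N^{-1/2})$ of $(M_1+I)^{-1}$. Lemma 5.2 completes the proof. $\square$

## 6 Cones That Admit a Consistent Smoothing

In this section, we show that no choice of smoothing avoids these obstructions. We begin with a necessary condition on a single limiting Jacobian.

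**Lemma 6.1.** *Let $K$ be a proper cone. Suppose that $V\in\mathcal V$ satisfies*
$$c^TR_M(V)b\ge\min\{c^TGb:G\in\mathcal D(M)\} \tag{6.1}$$
*for all $b,c$ and all symmetric positive definite $M$. Suppose also that $Vd_0\in\mathrm{int}K$ and $(I-V)d_0\in\mathrm{int}K^*$ for some $d_0$. Then $V$ and $I-V$ are invertible, and $H=V^{-1}-I$ maps $K$ onto $K^*$.*

*Proof.* We first show that
$$(I-V)d\in\mathrm{int}K^*\ \Longrightarrow\ Vd\in K. \tag{6.2}$$
Suppose that $a=(I-V)d\in\mathrm{int}K^*$ and $h=Vd\notin K$. Choose $c\in\mathrm{int}K^*$ with $c^Th<0$, small enough that $b=a-c\in K^*$. Since $a^Th\ge0$, we have $b^Th>0$.

Let $\beta=-1/c^Th$, and let $\Theta$ be the orthogonal projection onto $h^\perp$. For $\varepsilon>0$, the matrix
$$M=bb^T+\beta cc^T+\varepsilon\Theta$$
is symmetric positive definite, and $Mh+a=(1+b^Th)b$. By (3.1),
$$c^TR_M(V)b=\frac{c^Th}{1+b^Th}=:-2\delta<0,$$
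where $\delta$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that the closed ball of radius $\sqrt\varepsilon$ about $\beta\delta c$ lies in $\mathrm{int}K^*$.

For $F(x)=Mx$, any $q$ and any $s>0$, let $(x,y)$ and $(x',y')$ solve (1.1) at $q+sb$ and at $q$. Put $u=(x-x')/s$. The inequality $(x-x')^T(y-y')\le0$ reads
$$(b^Tu)^2+\beta(c^Tu)^2+\varepsilon\|\Theta u\|^2\le b^Tu.$$
Hence $b^Tu\le1$ and $\|\varepsilon\Theta u\|\le\sqrt\varepsilon$. If $c^Tu\le-\delta$, then
$$(y'-y)/s=(1-b^Tu)b-\beta(c^Tu)c-\varepsilon\Theta u\in\mathrm{int}K^*.$$
This gives $y'\in\mathrm{int}K^*$, so $x'=0$ and $u\in K$. But then $c^Tu\ge0$, a contradiction.

Thus $c^Tu>-\delta$ for all $q$ and $s$. It follows that $c^TGb\ge-\delta$ on $\mathcal D(M)$, which contradicts (6.1). This proves (6.2).

The projection onto $K^*$ is $z\mapsto z+\Pi(-z)$. By (3.2), $I-V$ therefore satisfies (6.1) for the cone $K^*$. Hence also
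$$Vd\in\mathrm{int}K\ \Longrightarrow\ (I-V)d\in K^*. \tag{6.3}$$

If $Vd=0$, apply (6.3) to $d_0+sd$. It gives $(I-V)d_0+sd\in K^*$ for every real $s$, so $d=0$. In the same way, (6.2) shows that $I-V$ is invertible. Finally, (6.3) and (6.2) give $HK\subset K^*$ and $H^{-1}K^*\subset K$. $\square$

**Lemma 6.2.** *Let an admissible smoothing for a proper cone $K$ be gradient consistent for all $F(x)=Mx$ with $M$ symmetric positive definite. Then $K$ is homogeneous. If the smoothing is Jacobian consistent for these problems, then $K$ is symmetric.*

*Proof.* Fix $\hat x\in\mathrm{int}K$ and $\hat y\in\mathrm{int}K^*$. The functions
$$z\mapsto\hat y^TP_t(z)+\hat x^T(P_t(z)-z)$$
converge locally uniformly to $\hat y^T\Pi(z)+\hat x^T(\Pi(z)-z)$. This limit vanishes at $0$ and is positive elsewhere. So their minimizers over the unit ball tend to $0$, and are critical points for small $t$. Passing to a subsequence, we find $V\in\mathcal L(0)$ with
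$$V^T(\hat x+\hat y)=\hat x.$$

By (2.4) and (3.5), $V$ satisfies (6.1). By (3.2), so does $V^T$, because $\mathcal D(M)$ consists of symmetric matrices. Lemma 6.1 now gives a linear isomorphism $H$ from $K$ onto $K^*$ with $H\hat x=\hat y$.

Take two such maps $H,H'$ with the same $\hat y$. Then $H'^{-1}H$ is an automorphism of $K$ that carries $\hat x$ to $\hat x'$. Thus $K$ is homogeneous.

Under Jacobian consistency, the choice $M=I$ shows that $V\in\partial\Pi(0)$. Then $H$ is symmetric positive definite, and $K$ is self-dual for the inner product $x^THy$. $\square$

The matrices $H$ play the role of Nesterov-Todd scalings [14]. The connection between the existence of such scalings and symmetry of the cone is due to Tunçel [21].

**Theorem 6.3.** *Let $K$ be a proper cone.*

*(i) There is an admissible smoothing for which $S_t$ is Jacobian consistent for every strongly monotone problem if and only if $K$ is simplicial.*

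*(ii) If there is one that is Jacobian consistent for every strongly convex problem, then $K$ is linearly isomorphic to a product of cones of real positive semidefinite matrices.*

*(iii) For the cone (1.2), a smoothing as in (ii) exists if and only if all $n_i\le3$.*

*Each necessity statement uses only linear maps $F$.*

*Proof.* Sufficiency in (i) and (iii) follows from Theorem 4.3. For necessity, Lemma 6.2 and a change of variables allow us to assume that $K$ is the cone of squares of a Euclidean Jordan algebra.

Suppose that a simple factor has rank at least two. Let $\nu$ be the common dimension of its off-diagonal Peirce spaces, and let $e_0$ be the sum of two orthogonal primitive idempotents in it. The associated subalgebra $E_0$ is a second-order cone algebra with $K_0\cong K^{\nu+2}$. Its inner product is a multiple of the standard one [11].

Put $z=e_0-e$. For $d\in E_0$ we have $\Pi(z+d)=\Pi_0(d)$. The functions
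$$d\mapsto e_0^T\big(P_t(z+d)-\tfrac12d\big),\qquad d\in E_0,$$
therefore converge locally uniformly to $\frac12e_0^T|d|$, whose only minimizer is $0$. As in Lemma 6.2, we obtain $V\in\mathcal L(z)$ with
$$e_0^TVd=\tfrac12e_0^Td\quad\text{for all }d\in E_0. \tag{6.4}$$

Consistency for $M=I$ and Lemma 3.4(i) give $V=O\oplus W$ with $W$ symmetric. By (6.4), $We_0=\frac12e_0$.

Next use $M=I\oplus M_0$ at the point $q=N_0(z)$. By (3.5) and Lemma 3.4(i),
$$R_{M_0}(W)\in\mathcal D(M_0), \tag{6.5}$$
where $\mathcal D$ now refers to $K_0$. This holds for every symmetric positive definite $M_0$ on $E_0$. In case (i) it holds for every positive definite $M_0$.

By Lemma 6.1, $H=W^{-1}-I$ is a symmetric positive definite automorphism of $K_0$, and it fixes $e_0$. It therefore preserves the orthogonal complement of $e_0$ and maps the unit ball of that complement onto itself. Hence $H=I$, and (6.5) becomes
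$$(M_0+I)^{-1}\in\mathcal D(M_0).$$

Lemma 5.2 now excludes $\nu\ge2$. This proves (iii), since $K^{n_i}$ has $\nu=n_i-2$ when $n_i\ge3$. It also proves (ii), since the simple algebras with rank one or with $\nu=1$ are the algebras of real symmetric matrices [11].

In case (i), Lemma 5.1 excludes $\nu=1$ as well. Every simple factor then has rank one, and $K$ is simplicial. $\square$

We can now give the complete answer for the generalized FB function on second-order cones.

**Theorem 6.4.** *Let $K$ be the cone (1.2), let $\bar n=\max_in_i$, and use $\phi_{p,t}$ with $p>1$.*

*(i) $S_t$ is Jacobian consistent for all strongly monotone problems if and only if $\bar n\le2$.*

*(ii) $S_t$ is Jacobian consistent for all strongly convex problems if and only if $\bar n\le2$, or $\bar n=3$ and $p=2$.*

*(iii) For either class, $S_t$ is gradient consistent for all problems in the class if and only if $\bar n\le2$ or $p=2$.*

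*If $\bar n\ge3$ and $p\ne2$, there are a strongly convex quadratic problem and vectors $c,v$ with the following property. The functions $c^TS_t(q)-v^Tq$ have stationary points $q_t\to0$, but $0$ is not a Clarke stationary point of $c^TS(q)-v^Tq$.*

*Proof.* By Lemma 3.2 and Theorems 4.3, 4.4 and 6.3, it suffices to prove the last assertion.

Choose $z$ whose spectral values in some block of dimension at least three are $0$ and $\alpha-g(\alpha)$, with $\alpha>\alpha_0$. Let $V=\nabla P_1(z)$. By (2.2), both $Ve$ and $(I-V)e$ lie in $\mathrm{int}K$.

On the chosen block, $H=V^{-1}-I$ has eigenvalues $1$ and $-g'(\alpha)$ on the spectral vectors $u_1$ and $u_2$. On their orthogonal complement it has the eigenvalue
$$\eta=\frac{\alpha_0-g(\alpha)}{\alpha-\alpha_0}.$$
For $h$ in that complement, $\xi_1u_1+\xi_2u_2+h$ lies in the cone exactly when $\xi_1,\xi_2\ge0$ and $\|h\|^2\le\xi_1\xi_2$. Thus $HK=K$ requires $\eta^2=-g'(\alpha)$. By (3.9),
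$$\frac{\eta^2}{-g'(\alpha)}\sim\frac{p\,\alpha_0^2}{p-1}\,\alpha^{p-2}\qquad(\alpha\to\infty),$$
so this equality fails for large $\alpha$.

By Lemma 6.1, (6.1) fails for some $b,c$ and some symmetric positive definite $M$. For $F(x)=Mx$ it follows that
$$v:=R_M(V)^Tc\notin\partial S(0)^Tc=\partial(c^TS)(0).$$
Finally, $\nabla P_t(tz)=V$ for all $t>0$. By (3.6), the points $q_t=N_t(tz)=tN_1(z)$ satisfy $\nabla S_t(q_t)^Tc=v$. $\square$

## 7 Conclusions

Jacobian consistency of a smoothed residual need not pass to the smoothed solution. With joint limits in $q$ and $t$, only simplicial cones have an admissible smoothing that is Jacobian consistent for all strongly monotone problems. For strongly convex problems over products of second-order cones, the dividing line lies between block dimensions three and four.

For gradients of scalar functions of the solution, the central path is consistent for strongly monotone problems on every symmetric cone. On nonpolyhedral products of second-order cones, this singles out $p=2$ within the generalized FB family.

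One case of the strongly convex classification remains open. We do not know whether the converse of Theorem 6.3(ii) holds for real semidefinite cones of order at least three.
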